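# How Close Can a Small Initialization Bring My Network to Its Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide ReLU network trained to zero loss differs from its tangent-kernel interpolator by a term inherited from the random initialization. Nonnenmacher, Reeb and Steinwart proposed to suppress this term by shrinking the initialization scale $\sigma$ while increasing the width $m$. We determine what this can achieve at every depth $L$. First, we bound the difference by $\sigma^L+\sigma^{-\kappa}/\sqrt m$ up to logarithms, where $\kappa=L$ without biases and $\kappa=2L-2$ with Gaussian biases. Then we construct data sets on which both terms are attained. The best accuracy in the kernel regime is therefore $m^{-1/4}$ without biases and $m^{-L/(6L-4)}$ with biases. Without biases, no scale outside this regime gives a better guarantee either. The obstruction comes from neurons whose velocity changes when they reach the kink of the ReLU.

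**Keywords:** Overparameterization · Initialization · Neural tangent kernel · Lower bounds

## 1 Introduction

Among the many interpolating solutions of an overparameterized neural network (NN), gradient training selects one that depends on the initialization. Nonnenmacher, Reeb and Steinwart [1, Thm. 2] quantified this for ReLU networks. They bound the test loss of the trained network $f^{\rm NN}$ by that of the kernel interpolator $f^{\rm int}$:

$$\sqrt{L_{\mathcal T}(f^{\rm NN})}\le\sqrt{L_{\mathcal T}(f^{\rm int})}+O\big(\sigma^L+1/\sqrt m\big)\qquad\text{for } m\ge{\rm poly}(1/\sigma).\tag{1}$$

For Gaussian biases they state the bound with $\sigma$ in place of $\sigma^L$. On this basis they recommend decreasing $\sigma$, as a cheaper remedy than cancelling the initial function with a second copy of the network.

The value of this remedy depends on two things that (1) leaves open: the polynomial, and the dependence of the $1/\sqrt m$ term on $\sigma$. We find both exactly, up to logarithms.

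| | without biases | Gaussian biases |
|---|---|---|
| initialization error | $\sigma^L$ | $\sigma^L$ |
| finite-width error | $\sigma^{-L}/\sqrt m$ | $\sigma^{-(2L-2)}/\sqrt m$ |
| scale balancing the two | $m^{-1/(4L)}$ | $m^{-1/(6L-4)}$ |
| resulting error | $m^{-1/4}$ | $m^{-L/(6L-4)}$ |

We make three contributions:

- We prove the upper bounds for all non-degenerate data (Sect. 3). This requires linearizing deep ReLU networks at rate $m^{-1/2}$, whereas the standard perturbation bounds [5] give $m^{-1/6}$.
- We prove matching lower bounds at every depth, by computing the leading finite-width correction in two examples (Sect. 4).
- Without biases, we extend the $m^{-1/4}$ barrier to all $\sigma>0$, including scales at which features are learned (Sect. 5).

## 2 Background

Write $h_+=\max\{h,0\}$. The network $f_\theta=h^L$ has $L\ge2$ layers, hidden width $m$ and scalar output:

$$h^1=\sigma(W^1x+\chi b^1),\qquad h^l=\sigma\big(W^lh^{l-1}_+/\sqrt m+\chi b^l\big),\quad l=2,\dots,L.$$

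All parameters start as independent $\mathcal N(0,1)$ variables, and all are trained. The case $\chi=0$ is the bias-free network of [1]. The case $\chi=1$ has Gaussian biases, with the usual fan-in normalization [3]. We set

$$\kappa=L\quad(\chi=0),\qquad\kappa=2L-2\quad(\chi=1).$$

The training inputs $X=(x_1,\dots,x_N)$ and a test input $x_*$ are fixed points of the unit ball, and the labels satisfy $Y\in[-1,1]^N$. For $\chi=0$, the data are *non-degenerate* if all inputs are nonzero and the $x_i$ are pairwise non-parallel. For $\chi=1$, the $x_i$ only need to be distinct.

We train by gradient flow on the squared loss. At a kink, the gradient may be any convex combination of the vectors obtained by back-propagation with ReLU slopes in $[0,1]$ at zero. Solutions exist and include all small-step limits of gradient descent. Our results hold for every solution, and $f^{\rm NN}$ denotes its limit.

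As in [1], $f^{\rm int}$ is the minimum-norm interpolator for the initial tangent kernel $\nabla f_{\theta_0}(x)\cdot\nabla f_{\theta_0}(x')$. Constants $c,C>0$ depend only on $L$ and the inputs, and $\tilde O$ also hides powers of $\log m$. *With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, where $\sigma$ may depend on $m$.

## 3 Impact of a small initialization

We begin with the quantitative form of (1).

**Theorem 1.** *Let the data be non-degenerate, $\sigma\le1$ and $\sigma^\kappa\sqrt m\ge\log^5m$. Then w.h.p. training converges to zero loss, and*

$$\big|f^{\rm NN}(x_*)-f^{\rm int}(x_*)\big|=\tilde O\Big(\sigma^L+\frac{\sigma^{-\kappa}}{\sqrt m}\Big).\tag{2}$$

By the triangle inequality, (2) can replace the error term of (1) for any fixed test set. With biases, the initialization error is thus at most of order $\sigma^L$, rather than the order $\sigma$ given in [1]. The initial function does have size $\sigma$, but it is nearly constant, and training removes constants almost exactly.

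Biases instead make the width more expensive. Only a fraction of order $\sigma^{L-2}$ of the last hidden layer is active on one input and inactive on another. The kernel is therefore badly conditioned.

The main step of the proof (App. A.2–A.4) is to count the neurons that change sign. The initial velocities of the neurons are spread evenly over each layer, and later velocities differ from them by an amount controlled by this same count. The resulting inequality bounds the count by half of itself plus a term of the optimal order.

## 4 Impact of the ReLU kink

For smooth activations, the corrections of order $m^{-1/2}$ cancel and the kernel moves by only about $1/m$ [9,10]. One could hope for a similar improvement of (2). The following examples rule this out.

**Example 1** ($\chi=0$). There is one training point, a unit vector $x_1$ with label $1$. The test input is a unit vector $x_*\perp x_1$.

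**Example 2** ($\chi=1$). The inputs are scalars. The training points are $x_1=1$ and $x_2=-1$ with labels $1$ and $-1$, and $x_*=1/2$.

**Theorem 2.** *Fix $L\ge2$ and one of the examples. There are constants $J,A>0$ such that, for every $\gamma>0$ and every sequence of scales with $m^{-1/(2\kappa)+\gamma}\le\sigma\le m^{-\gamma}$,*

$$f^{\rm NN}(x_*)-f^{\rm int}(x_*)=\sigma^LZ_m+\big(A+o_P(1)\big)\frac{\sigma^{-\kappa}}{\sqrt m},\tag{3}$$

*where $Z_m$ converges in distribution to $\mathcal N(0,J^2)$.*

A Gaussian variable is unlikely to cancel a deterministic one. So for each $\eta>0$ and large $m$, the absolute value of (3) is at least $c_\eta(\sigma^L+\sigma^{-\kappa}/\sqrt m)$ with probability $1-\eta$. Minimizing over $\sigma$ gives the table in Sect. 1. With test label $0$, the quantity (3) is w.h.p. the difference of the two values of $\sqrt{2L_{\mathcal T}}$, so the lower bound applies directly to (1).

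The exponent in the width requirement $m\gtrsim\sigma^{-2\kappa}$ is also sharp. At the lower end of the range the error is of order $m^{-\kappa\gamma}$, and $\gamma$ is arbitrarily small.

To see where $A$ comes from, consider a neuron whose preactivation on a training point approaches zero. That point pushes the neuron only while it is active. Neurons pushed toward the inactive side slow down or stop at the kink, while their mirror images move away freely. This breaks the sign symmetry behind the cancellation for smooth activations. The proof (App. A.5–A.8) shows that neurons near the kink decouple, solves their motion, and checks that the layers cannot cancel one another.

These results change the comparison made in [1]. If one trains the centered model $f_\theta-f_{\theta_0}$ [7], the first term of (2) disappears (App. A.4). At $\sigma=1$, accuracy $\epsilon$ is then reached at width about $\epsilon^{-2}$. Shrinking $\sigma$ within the kernel regime needs width $\epsilon^{-4}$ without biases and $\epsilon^{-(6-4/L)}$ with biases.

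## 5 Beyond the kernel regime

Without biases we can remove all restrictions on the scale.

**Theorem 3.** *Take the inputs of Example 1 and any $L\ge2$. For every sequence $\sigma_m>0$ there are deterministic labels $y_m\in(0,1]$ with the following property. For each $\eta>0$ there is $c_\eta>0$ such that, for all large $m$,*

$$\mathbb P\big(|f^{\rm NN}(x_*)-f^{\rm int}(x_*)|\ge c_\eta\, m^{-1/4}\big)\ge1-\eta.$$

Hence no choice of $\sigma$ gives a guarantee better than $m^{-1/4}$ uniformly over bounded labels. The proof is in App. A.9. Its additional ingredient is a bound on the length of the training path that holds at arbitrarily small scales.

## 6 Related work

The tangent kernel was introduced in [2]. The closest results to ours are (1) and the theorem of Arora et al. [6, Thm. 3.2]. The latter also uses a small output multiplier to approximate the kernel predictor by a deep ReLU network, at a width polynomial in $1/\epsilon$. Neither work determines the polynomial.

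The linearization rate $m^{-1/2}$ is stated for ReLU networks in [1], but the proof it refers to [3] assumes a Lipschitz derivative. For one hidden ReLU layer, the rate follows by counting sign changes [4]; see also [16] for bias-only training. For deep networks, Allen-Zhu, Li and Song [5] treat arbitrary perturbations of relative size $\tau$. They obtain a fraction $\tau^{2/3}$ of sign changes and a gradient change of $\tau^{1/3}$. Along training paths we obtain $\tilde O(\tau)$ for both the fraction and the kernel. Our use of sparse vectors follows their work.

The cancellation for smooth activations is due to [9,10], and Step 1 of Lemma 5 is a version of it. Tight conditions for linearizing smooth models with zero initial output are given in [11]. Ways of cancelling the initial function appear in [7,8]. The poor conditioning of deep kernels with biases and small weights is studied in [12]. That training points can attract and hold ReLU kinks was shown for shallow networks in [13]. The Gaussian conditioning in Lemma 4 is the technique of [14,15].

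## 7 Discussion

Shrinking the initialization exchanges one error for another, and Theorems 1 and 2 give the exact terms of the exchange. If the aim is to reproduce the kernel interpolator, centering the network is polynomially cheaper in width. A network that departs from the kernel may of course generalize better on a particular task.

Our constants are for fixed depth and data, and the lower bounds concern gradient flow. In Theorem 3 the label depends on $\sigma$ within one window of scales. With biases, we leave open what happens for $\sigma$ below $m^{-1/(4L-4)}$.

## References

1. Nonnenmacher, M., Reeb, D., Steinwart, I.: Which minimizer does my neural network converge to? ECML PKDD (2021). arXiv:2011.02408
2. Jacot, A., Gabriel, F., Hongler, C.: Neural tangent kernel: convergence and generalization in neural networks. NeurIPS (2018)
3. Lee, J., et al.: Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS (2019)
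4. Du, S., Zhai, X., Póczos, B., Singh, A.: Gradient descent provably optimizes over-parameterized neural networks. ICLR (2019)
5. Allen-Zhu, Z., Li, Y., Song, Z.: A convergence theory for deep learning via over-parameterization. ICML (2019)
6. Arora, S., et al.: On exact computation with an infinitely wide neural net. NeurIPS (2019)
7. Chizat, L., Oyallon, E., Bach, F.: On lazy training in differentiable programming. NeurIPS (2019)
8. Zhang, Y., Xu, Z.-Q.J., Luo, T., Ma, Z.: A type of generalization error induced by initialization in deep neural networks. MSML (2020)
9. Huang, J., Yau, H.-T.: Dynamics of deep neural networks and neural tangent hierarchy. ICML (2020)
10. Dyer, E., Gur-Ari, G.: Asymptotics of wide networks from Feynman diagrams. ICLR (2020)
11. Boix-Adserà, E., Littwin, E.: Tight conditions for when the NTK approximation is valid. TMLR (2023)
12. Xiao, L., Pennington, J., Schoenholz, S.: Disentangling trainability and generalization in deep neural networks. ICML (2020)
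13. Williams, F., et al.: Gradient dynamics of shallow univariate ReLU networks. NeurIPS (2019)
14. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. 325 (2014)
15. Yang, G.: Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760 (2019)
16. Chaudhari, S., Moura, J.M.F.: Bias-only training dynamics in ReLU networks. arXiv:2611.24797 (2026)

## A Proofs and technical lemmas

### A.1 The rescaled network

Put $D=L-1$, $\Lambda=\log m$, $\mathcal X=\{x_1,\dots,x_N,x_*\}$ and

$$(\alpha,\rho,\lambda)=(\sigma^L,1,1)\ \text{ if }\chi=0,\qquad(\alpha,\rho,\lambda)=(\sigma^2,\sigma,\sigma^{D-1})\ \text{ if }\chi=1.$$

In both cases $\alpha\lambda^2=\sigma^\kappa$. On $\mathbb R^m$ we use the normalized product $\langle u,w\rangle=u^Tw/m$ and its norm $|u|$. The Euclidean and operator norms are written $\|\cdot\|$.

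With $a=(W^L)^T$ and $M^l=\rho W^l/\sqrt m$, homogeneity gives $f_\theta=\alpha F$, where

$$z^1=W^1x+\chi b^1,\qquad z^l=M^lz_+^{l-1}+\chi b^l,\qquad F=\sqrt m\,\langle a,z_+^D\rangle+\chi b^L/\sigma.$$

Let $S^l(x)$ be the diagonal matrix of *gates*, that is, of the ReLU slopes $s^l_j(x)$. Define

$$\beta^D=a,\qquad\delta^l=S^l\beta^l,\qquad\beta^{l-1}=(M^l)^T\delta^l,$$

$$q^1(x,x')=x\cdot x'+\chi,\qquad q^l(x,x')=\rho^2\langle z_+^{l-1}(x),z_+^{l-1}(x')\rangle+\chi,$$

$$v^l(x,x')=q^l(x,x')\,\delta^l(x')+M^lS^{l-1}(x)\,v^{l-1}(x,x'),$$

where the last term is absent for $l=1$. The tangent kernel of $F$ is

$$K(x,x')=\chi\sigma^{-2}+\langle z^D_+(x),z^D_+(x')\rangle+\sum_{l=1}^Dq^l(x,x')\langle\delta^l(x),\delta^l(x')\rangle.$$

We regard the gates of the two arguments as separate variables, even if $x=x'$. Expanding the recursions gives the following rule.

**Gate rule.** *Changing only $S^l(x)$, by $E$, changes $K(x,x')$ by $\langle E\beta^l(x),v^l(x,x')\rangle$. Among the gates of $x$, the vector $\beta^l$ involves only those above layer $l$, and $v^l$ only those below.*

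A *path with budget $\tau$* starts at $\theta_0$ and satisfies $\dot\theta=\sqrt m\sum_iu_i(t)\nabla F(x_i)$ with $\int\sum_i|u_i|\,dt\le\tau$. Along it, for almost every $t$,

$$\begin{aligned}\dot a&=\sum_iu_iz_+^D(x_i),&\dot M^l&=\frac{\rho^2}m\sum_iu_i\,\delta^l(x_i)z_+^{l-1}(x_i)^T,\\ \dot z^l(x)&=\sum_iu_iv^l(x,x_i),&\dot F(x)&=\sqrt m\sum_iu_iK(x,x_i).\end{aligned}\tag{4}$$

The chain rule holds for every admissible gate, because $\dot z=0$ almost everywhere on $\{z=0\}$.

Strictly, $\nabla F(x_i)$ is an average over gate choices. The estimates below hold for each choice, and our final approximations are affine in the gates of each argument. They therefore hold with averaged gates, and we suppress the averaging. A subscript $0$ denotes initial values, and $\Delta$ denotes the change from them.

W.h.p. the initialization satisfies the following on $\mathcal X$.

- **(I1)** $\|M^l\|\le3\rho$ and $|a|,|z^l|\le C$.
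- **(I2)** $\|\beta^l\|_\infty,\|v^l\|_\infty\le\Lambda\rho^{D-l}$.
- **(I3)** For all $\epsilon\ge m^{-1/2}$, at most $C\epsilon m$ entries of $z^l(x)$ lie in $[-\epsilon,\epsilon]$.

The first is standard. For (I2), each vector has the form $Ba$, with $B$ independent of $a$ and $\|B\|\le C\rho^{D-l}$. For (I3), the entries are i.i.d. Gaussians of variance at least $c$ given the lower layers, so Chernoff's bound applies at all dyadic $\epsilon$.

### A.2 Motion of the kernel

**Lemma 1.** *Assume (I1)–(I3) and $m^{-1/2}\le\tau\le1/\Lambda$, with $m$ large. On every path with budget $\tau$, at most $C\Lambda\tau m$ neurons ever have a zero preactivation on $\mathcal X$. Moreover,*

$$|\Delta\beta^l|,\ |\Delta\delta^l|,\ |\Delta v^l|=\tilde O(\sqrt\tau),\qquad|\Delta K(x,x')|\le C\Lambda^3\tau.$$

**Proof.** While (I1) holds with doubled constants, (4) bounds $|\dot a|$, $\|\dot M^l\|/\rho$ and $|\dot z^l|$ by $C\sum_i|u_i|$. By continuity this remains true throughout. So $a$, $M^l$, $z^l$ and $q^l$ change by $O(\tau)$.

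Let $\varphi$ be the maximum, over $l$ and $x\in\mathcal X$, of the fraction of entries of $z^l(x)$ that ever vanish. Only these entries can change their gate. By (I2), both $|\Delta S^l\beta_0^l|$ and $|\Delta S^lv_0^l|$ are at most $\Lambda\sqrt\varphi$. The recursions, first downward and then upward, give

$$|\Delta\beta^l|+|\Delta\delta^l|+|\Delta v^l|\le C(\tau+\Lambda\sqrt\varphi).$$

Set $e_j=\int\sum_i|u_i||\Delta v^l_j(x,x_i)|\,dt$. Minkowski's inequality yields $|e|\le C\tau(\tau+\Lambda\sqrt\varphi)$.

Entry $j$ moves by at most $\Lambda\tau+e_j$. If it vanishes, then for any $B\ge1$ either $|z^l_{0,j}(x)|\le2B\Lambda\tau$ or $e_j>B\Lambda\tau$. By (I3) and Markov's inequality,

$$\varphi\le CB\Lambda\tau+\frac{C(\tau^2+\Lambda^2\varphi)}{B^2\Lambda^2}.$$

A large constant $B$ makes the coefficient of $\varphi$ at most $1/2$. Hence $\varphi\le C\Lambda\tau$, and the bounds on the vectors follow.

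Let $\hat K,\hat\beta,\hat\delta,\hat v$ be computed from the current gates and the initial $a,M^l,q^l,z_+^D$. They differ from the current values by $O(\tau)$. Change the gates of $x'$ from top to bottom, and then those of $x$ from bottom to top. The gate rule gives

$$(\hat K-K_0)(x,x')=\sum_l\big\langle\Delta S^l(x)\beta_0^l(x),\hat v^l(x,x')\big\rangle+\sum_l\big\langle\Delta S^l(x')\hat\beta^l(x'),v_0^l(x',x)\big\rangle.\tag{5}$$

Restricted to the support of $\Delta S^l$, each factor has norm at most $C(\tau+\Lambda\sqrt\varphi)$. So (5) is $O(\Lambda^3\tau)$. ∎

### A.3 The initial kernel

Let $p=K_0(X,X)^{-1}K_0(X,x_*)$, so that $f^{\rm int}(x_*)=p\cdot Y$. The initialization error is

$$I=f_{\theta_0}(x_*)-p\cdot f_{\theta_0}(X).$$

**Lemma 2.** *Under the assumptions of Theorem 1, and for every $\sigma$ if $\chi=0$, w.h.p. $K_0(X,X)\succeq c\lambda$, $\|p\|=\tilde O(1)$ and $I=\tilde O(\sigma^L)$. If $\chi=1$, any two values of $K_0$ on $\mathcal X^2$ differ by $\tilde O(\lambda)$, and $1-\sum_ip_i=\tilde O(\sigma^L)$.*

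**Proof.** For $\chi=0$, the kernel $K_0$ does not depend on $\sigma$, and it converges in probability to the infinite-width kernel [6, Thm. 3.1]. The matrix with entries $x_i\cdot x_k\,\mathbb P(w\cdot x_i>0,\,w\cdot x_k>0)$, for standard Gaussian $w$, is positive definite for non-parallel inputs [4, Thm. 3.1]. The first-layer part of the limit is its entrywise product with a positive semidefinite matrix of positive diagonal. It is thus positive definite, and the claims follow.

Now let $\chi=1$ and $x\ne x'$. Centered jointly Gaussian variables $z,z'$ satisfy

$$\tfrac14\mathbb E(z-z')^2\le\mathbb E(z_+-z'_+)^2\le\mathbb E(z-z')^2,$$

where the first inequality uses the symmetry $(z,z')\mapsto-(z,z')$. By induction and the law of large numbers, the entries of $z^l(x)-z^l(x')$ are conditionally Gaussian with standard deviation of exact order $\sigma^{l-1}$. By (I3), the gates of $x$ and $x'$ differ on a fraction $O(\Lambda\sigma^{l-1})$ of layer $l$.

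To pass from $K_0(x,x'')$ to $K_0(x',x'')$, first change the gates from top to bottom. By the gate rule and (I2), this costs at most

$$C\Lambda^3\sum_l\sigma^{l-1+2(D-l)}=\tilde O(\lambda).$$

Changing $q^l$ then costs $O(\sigma^{l-1+2(D-l)})$, and changing $z_+^D$ costs $O(\lambda)$. This proves the claim about the values of $K_0$.

The gradient in $b^D$ gives $K_0(X,X)\succeq m^{-1}\sum_ja_j^2s_js_j^T$, where $s_j\in\{0,1\}^N$ lists the gates of neuron $j$ in layer $D$. Condition on the lower layers. With probability at least $c$, the numbers $z_j^D(x_i)-b_j^D$ are bounded by $C$, are $c\lambda$-separated, and appear in one particular order. As $b^D_j$ varies, $s_j$ then takes $N$ nested nonzero values, each with probability at least $c\lambda$. These values form a basis of $\mathbb R^N$. Since $m\lambda\to\infty$, we get $K_0(X,X)\succeq c\lambda$ w.h.p.

With $\mathbf e_1$ the first coordinate vector, $K_0(X,X)(p-\mathbf e_1)=\tilde O(\lambda)$, so $\|p\|=\tilde O(1)$. The first equation defining $p$ now gives $K_0(x_1,x_1)(1-\sum_ip_i)=\tilde O(\lambda)$. As $K_0(x_1,x_1)\ge\sigma^{-2}$, we obtain $1-\sum_ip_i=\tilde O(\sigma^L)$. Since $f_{\theta_0}(x_*)=\tilde O(\sigma)$,

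$$I=\sum_ip_i\big(f_{\theta_0}(x_*)-f_{\theta_0}(x_i)\big)+\tilde O(\sigma^{L+1}).\tag{6}$$

Given the hidden layers, each difference is Gaussian with standard deviation $O(\sigma^2\lambda)=O(\sigma^L)$. ∎

### A.4 Proof of Theorem 1

Let $r=F(X)-Y/\alpha$. After a linear change of time, training is a path with $u=-r/\sqrt m$, and $\dot r=-K(X,X)r$. W.h.p. $\|r(0)\|\le\Lambda(1+\alpha^{-1})$. Put

$$\bar\tau=C_0\Lambda(1+\alpha^{-1})/(\lambda\sqrt m).$$

The assumption on $m$ gives $\Lambda^3\bar\tau=o(\lambda)$. By Lemmas 1 and 2, $K(X,X)\succeq c\lambda/2$ until the budget $\bar\tau$ is spent, so $r$ decays at that exponential rate. For large $C_0$, the decay shows that at most $\bar\tau/2$ is ever spent. Thus the parameters converge and $r\to0$.

Integrating (4) gives

$$\Delta F(x)=\sqrt m\,K_0(x,X)\int u\,dt+R(x),\qquad R(x)=\sqrt m\int\sum_iu_i\,\Delta K(x,x_i)\,dt.$$

Eliminating $\int u\,dt$ by means of $F(X)=Y/\alpha$ yields

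$$f^{\rm NN}(x_*)-f^{\rm int}(x_*)=I+\alpha\big(R(x_*)-p\cdot R(X)\big).\tag{7}$$

The last term is $\tilde O(\alpha\sqrt m\,\bar\tau^2)=\tilde O(\sigma^{-\kappa}/\sqrt m)$. ∎

For $\chi=0$ and $\sigma>1$, the same proof bounds the last term by $\tilde O(\alpha/\sqrt m)$. For the centered model it gives (7) without $I$.

### A.5 The examples to first order

The assumptions of Theorem 2 are in force from here through App. A.8.

In Example 1, let $c_l$ be the limiting correlation of $z^l(x_1)$ and $z^l(x_*)$. Then $c_1=0$ and

$$g_l=1-\frac{\arccos c_l}\pi\in[\tfrac12,1),\qquad c_{l+1}=c_lg_l+\frac{\sqrt{1-c_l^2}}\pi\in(c_l,1).$$

Both gates are open with probability $g_l/2$. The numbers $t_i=c_i\prod_{k=i}^Dg_k$, for $1\le i\le L$, are strictly increasing. So are their averages $\bar t_l=l^{-1}\sum_{i\le l}t_i$.

In Example 2, the functions $(wx+b)_+$ for $x=x_1,x_2,x_*$ are linearly independent in the Gaussian space $L^2(w,b)$. They form a non-degenerate triangle. Write $d(x,x')$ for its side lengths and $\phi_1,\phi_2,\phi_*$ for its angles. Symmetry and monotonicity in $x$ give

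$$d(\tfrac12,1)=d(-\tfrac12,-1)<d(\tfrac12,-1),$$

and therefore $0<\phi_1-\phi_2<\pi$.

Set $\omega=(1)$ in Example 1 and $\omega=(1,-1)$ in Example 2.

**Lemma 3.**

*(a) The vector $p$ converges in probability to a deterministic vector, and $I/\sigma^L$ converges in distribution to a non-degenerate centered Gaussian. The limit $p_*$ of $p\cdot\omega$ equals $\bar t_L$ in Example 1. In Example 2, $p_*>1/2$ if $L=2$, and $p_*>(\phi_1-\phi_2)/\pi$ if $L\ge3$.*

*(b) W.h.p., given the lower layers and $z_j^l(x)$, the variable $z^l_j(x')$ has standard deviation at least $c\lambda$ for $x'\ne x$.*

*(c) There is a constant $c_*>0$ such that, with $\tau=c_*/(\alpha\lambda\sqrt m)$, w.h.p. $u=\omega u_0+\tilde u$, where*

$$u_0>0,\qquad\int u_0\,dt=(1+o_P(1))\tau,\qquad\int\|\tilde u\|\,dt\le m^{-\gamma}\tau.$$

*For large $m$ we have $m^{-1/2}\le\tau\le\lambda m^{-\gamma}$.*

**Proof.** The bounds on $\tau$ follow from the range of $\sigma$.

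*Example 1.* The limiting kernel equals $2^{-D}\sum_it_i$ at $(x_1,x_*)$ and $2^{-D}L$ at $(x_1,x_1)$. Hence $p_*=\bar t_L$, and $I/\sigma^L$ has limiting variance $2^{-D}(1-2p_*c_L+p_*^2)>0$. Part (b) holds since $c_l<1$. For (c), the scalar residual keeps its sign, starts at $-(1+o_P(1))/\alpha$, and decays at rate $2^{-D}L+o_P(1)$.

*Example 2.* For $l\ge2$, the bias dominates $z_j^l(x)$ as $\sigma\to0$. So $z_j^l(x)$ is asymptotically independent of the normalized differences between inputs, and the ReLU asymptotically halves their Gram matrix. By induction, the differences of $z^l_+$, divided by $\sigma^{l-1}$, have limiting Gram matrix $2^{1-l}$ times that of the triangle. This proves (b) for $l\ge2$. For $l=1$, the vectors $(x,1)$ are non-parallel.

Let $V(x,x')=\|\nabla F_0(x)-\nabla F_0(x')\|^2$. Subtracting the two equations for $p$ and using Lemma 2 gives

$$p_1+p_2\to1,\qquad p_1-p_2=\frac{V(x_*,x_2)-V(x_*,x_1)}{V(x_1,x_2)}+o_P(1).$$

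If $L=2$, then $2\pi(K_0(x,x')-\sigma^{-2})$ converges to

$$|x-x'|+2\big(\pi-|\arctan x-\arctan x'|\big)(1+xx').$$

This gives $p_*=(\tfrac52\pi-1-4\arctan\tfrac13)/(4\pi-2)\approx0.527$.

If $L\ge3$, the estimates in Lemma 2 give $|\delta^l(x)-\delta^l(x')|^2=\tilde O(\lambda\sigma^{D-l})$. Consequently all parameter blocks other than $b^D$ contribute $\tilde O(\sigma\lambda)$ to $V$. The block $b^D$ contributes

$$\frac1m\sum_ja_j^2\,\mathbf 1\{s^D_j(x)\ne s^D_j(x')\}=(C_1+o_P(1))\,\lambda\,d(x,x'),$$

with the same $C_1>0$ for all pairs. By the law of sines,

$$p_*=\frac{d(x_*,x_2)-d(x_*,x_1)}{d(x_1,x_2)}=\frac{\sin\frac{\phi_1-\phi_2}2}{\cos\frac{\phi_*}2}>\frac{\phi_1-\phi_2}\pi.$$

For every $L$, the claim on $I$ now follows from (6) and the non-degeneracy of the triangle.

For (c), put $r_\pm=r_1\pm r_2$. Lemmas 1 and 2 give

$$\dot r_+=-k_+r_++\tilde O(\lambda)r_-,\qquad\dot r_-=-k_-r_-+\tilde O(\lambda)r_+,$$

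where $k_+\ge\sigma^{-2}$ and $k_-=(\tfrac12+o(1))V(x_1,x_2)$ uniformly in time. We have $r_+(0)=\tilde O(1/\sigma)$, and $\int\|r\|\,dt=\tilde O(1/(\sigma^2\lambda))$ by App. A.4. The first equation therefore gives $\int|r_+|\,dt=\tilde O(1)$. By the second, $r_-$ differs from $r_-(0)\exp(-\int_0^tk_-)$ by $\tilde O(1)$ in $L^1(dt)$. Part (c) follows, since $r_-(0)=-(2+o_P(1))/\alpha$ and $\sqrt m\,\tau\ge c\,m^{2\gamma}$. ∎

### A.6 The law of a single neuron

All quantities in this subsection are initial ones. For $k<l$ put

$$Q^{l,k}(x)=M^lS^{l-1}(x)\cdots S^{k+1}(x)M^{k+1},\qquad P^{l,k}=Q^{l,k}S^k,\qquad P^{l,l}={\rm Id},$$

and for all $l,k$ put

$$\mathcal K^{l,k}(x,x')=\sum_{i\le\min(l,k)}q^i(x,x')\,P^{l,i}(x)P^{k,i}(x')^T.$$

Then $v^l(x,x')=\mathcal K^{l,l}(x,x')\delta^l(x')$. Define scalars $\vartheta^l(x,x')$ by

$$\vartheta^1=q^1,\qquad\vartheta^l=q^l+\rho^2\vartheta^{l-1}\,{\rm tr}\big(S^{l-1}(x)S^{l-1}(x')\big)/m.$$

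**Lemma 4.**

*(a) W.h.p., for all $n$, every $n\times n$ submatrix of $Q^{l,k}$, of $\mathcal K^{l,k}$ with $l\ne k$, and of $\mathcal K^{l,l}-\vartheta^l{\rm Id}$ has norm $\tilde O(\sqrt{n/m})$.*

*(b) Fix $l$. W.h.p., after modifying the vectors by $\tilde O(1)$ in Euclidean norm,*

$$v^l_j(x,x')=\vartheta^l(x,x')\,s^l_j(x')\beta^l_j(x')+\xi^l_j(x,x'),\qquad(\beta^l_j,\xi^l_j)=H_m\zeta_j.\tag{8}$$

*Here the $\zeta_j$ are i.i.d. standard Gaussian vectors, independent of all hidden preactivations on $\mathcal X$, and the matrices $H_m$ converge in probability to a deterministic limit. In this limit $\beta^l$ and $\xi^l$ are independent. The covariance of $\beta^l$, for $l<D$, is the limiting Gram matrix of the vectors $\rho\delta^{l+1}(x)$. That of $\xi^l$ is the limiting Gram matrix of the vectors $\rho S^{l-1}(x)v^{l-1}(x,x')$, and $\xi^1=0$.*

**Proof.** (a) Up to transposition, the matrices with $l\ne k$ have the form $M^lB$, where $B$ is bounded and depends only on lower layers. Likewise, for $l\ge2$,

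$$\mathcal K^{l,l}=q^l\,{\rm Id}+M^lB(M^l)^T,\qquad B=S^{l-1}(x)\mathcal K^{l-1,l-1}S^{l-1}(x').$$

For fixed unit vectors, the bilinear form of either matrix deviates from its conditional mean by more than $\epsilon\le1$ with probability at most $2e^{-cm\epsilon^2}$. This is the Gaussian tail bound in the first case and the Hanson–Wright inequality in the second. Take a union bound over nets of the $n$-sparse unit vectors, which have size $e^{O(n\log m)}$.

The mean of $\mathcal K^{l,l}$ is $(q^l+\rho^2{\rm tr}B/m)\,{\rm Id}$. By the case $n=1$ in layer $l-1$, this scalar equals $\vartheta^l+\tilde O(m^{-1/2})$.

(b) For $2\le k\le D$, replace the restriction of $M^k$ to the span of $\{z_+^{k-1}(x):x\in\mathcal X\}$ by an independent copy. The new matrices are independent Gaussian matrices, and they are independent of the original preactivations. Recompute $\beta,\delta,v,\mathcal K$ with them, keeping the original gates and $q^k$.

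Each vector changes by $Ba$, where $B$ is independent of $a$ and has bounded norm and rank. So it changes by $O_P(1)$ in Euclidean norm. For $l<D$, the rows of the new $\beta^l=(M^{l+1})^T\delta^{l+1}$ are conditionally i.i.d. Gaussian with the stated covariance.

Let $\Pi$ project onto the span of the new vectors $\delta^l(x')$. Given the preactivations, $\Pi$ is independent of $\mathcal K^{l,l}$. As in (a), $\Pi v^l=\vartheta^l\delta^l(x')$ up to Euclidean norm $\tilde O(1)$.

The vector $v^{l-1}$ depends on $M^l$ only through $\Pi M^l$. Hence

$$({\rm Id}-\Pi)v^l=({\rm Id}-\Pi)\xi^l,\qquad\xi^l=M'S^{l-1}v^{l-1},$$

where $M'$ is a copy of $M^l$ independent of the preactivations, $\beta^l$ and $v^{l-1}$. Also $\|\Pi\xi^l\|=O_P(1)$. This proves (8). The covariances converge by the law of large numbers, inductively downward for $\beta$ and then upward for $\xi$. ∎

### A.7 The leading correction

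We define an *ideal neuron* in layer $l$ with its kink at $x^\circ\in\mathcal X$. Draw $\beta$ and $\xi$ from the limiting law in Lemma 4. Independently draw the gates $s(x)$, $x\ne x^\circ$, from their limiting law given $z^l_j(x^\circ)=0$. Define $v$ by (8), using the limit of $\vartheta^l$ and the current gates.

The preactivation at $x^\circ$ starts at $z\ne0$ and moves with velocity $\sum_i\omega_iv(x^\circ,x_i)$. Only the gate $s(x^\circ)$ changes. Denote the velocity by $v_-$ when this gate is $0$, and by $v_+$ when it is $1$. A neuron that reaches zero crosses it if $v_-v_+>0$. Otherwise it stays there, with gate $v_-/(v_--v_+)$.

Run this motion for unit time. Write $v_{\rm old}$ and $v_{\rm new}$ for the initial and final values of $v$, and $\Delta s$ for the change of the gates. Let $\psi_l(x^\circ)$ be the limiting density of $z_j^l(x^\circ)$ at zero, and set

$$\Gamma(x)=\sum_{l,x^\circ}\psi_l(x^\circ)\,\mathbb E\int_{\mathbb R}\sum_i\omega_i\Big[\Delta s(x)\beta(x)v_{\rm new}(x,x_i)+\Delta s(x_i)\beta(x_i)v_{\rm old}(x_i,x)\Big]dz.\tag{9}$$

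**Lemma 5.** *For $x\in\mathcal X$, we have $R(x)=\tfrac12\sqrt m\,\tau^2\big(\Gamma(x)+o_P(1)\big)$.*

**Proof.** The path has budget $O(\tau)$ by Lemma 3. Since $\tau$ is polynomially small, $\tilde O(\tau^{3/2})=o(\tau)$.

*Step 1: only the gates matter.* Expand $K-\hat K$ to first order in $\Delta a,\Delta M^l,\Delta q^l,\Delta z_+^D$. The remainder is $O(\tau^2)$. The coefficients depend on the gates only through $\hat\delta^l$ and $S^l\hat v^l$, which are within $\tilde O(\sqrt\tau)$ of their initial values. By (4), the velocities of the four increments are equally close to their initial values, per unit of $\sum_i|u_i|$. Therefore

$$K-\hat K=\sum_iT_i\int_0^tu_i+\tilde O(\tau^{3/2}),$$

where $T_i$ is the derivative of $K$ at $\theta_0$ in direction $\sqrt m\,\nabla F_0(x_i)$, with frozen gates.

Condition on the hidden layers. The kernel is even in $a$. The velocities of the hidden parameters are linear in $a$, and the velocity of $a$ does not depend on $a$. So $T_i$ is a sum of linear and cubic forms in $a$, and has mean zero. These forms are bounded in the norm $|\cdot|$, so $\|\nabla_aT_i\|\le C(1+|a|^2)/\sqrt m$. The Gaussian Poincaré inequality gives $T_i=O_P(m^{-1/2})$. Thus $\Delta K$ equals (5) up to $o_P(\tau)$, uniformly in time.

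*Step 2: neurons near a kink decouple.* Let $\mathcal N$ consist of the neurons that, for some input in $\mathcal X$, either reach zero or start within $\Lambda^2\tau$ of it. By Lemma 1 and (I3), it has $\tilde O(\tau m)$ elements. The recursions give

$$\hat\beta^l-\beta_0^l=\sum_{k>l}(Q^{k,l})^T\Delta S^k\hat\beta^k,$$

$$(\hat v^l-v_0^l)(x,x')=\sum_k\mathcal K^{l,k}\Delta S^k(x')\hat\beta^k(x')+\sum_{k<l}Q^{l,k}(x)\Delta S^k(x)\hat v^k(x,x').$$

The vectors $\Delta S\hat\beta$ and $\Delta S\hat v$ are supported on $\mathcal N$ and have norm $\tilde O(\sqrt\tau)$. By Lemma 4(a), the restrictions to $\mathcal N$ satisfy

$$\hat\beta^l=\beta_0^l+\tilde O(\tau),\qquad\hat v^l(x,x')=v_0^l(x,x')+\vartheta^l\Delta S^l(x')\beta_0^l(x')+\tilde O(\tau)\tag{10}$$

in the norm $|\cdot|$. The same holds without hats. Substituting (10) into (5) costs $\tilde O(\tau^{3/2})$, and afterwards each neuron contributes $\tilde O(1/m)$.

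*Step 3: exceptional neurons.* Substitute (10) into the equation for $\dot z^l$ as well. The vector of time-integrated absolute errors on $\mathcal N$ has norm $\tilde O(\tau^2)$. Discard three sets of neurons:

- Those whose integrated error exceeds $\tau^{5/4}$. There are $\tilde O(\tau^{3/2}m)$ of them.
- Those modified by more than $m^{-1/10}$ in Lemma 4(b). There are $\tilde O(m^{1/5})$ of them.
- Those that start within $\Lambda^2\tau$ of zero for two different inputs. By Lemma 3(b), their conditional expected number is $\tilde O(\tau^2m/\lambda)$.

Since $m^{-1/2}\le\tau\le\lambda m^{-\gamma}$, their total contribution is $o_P(\tau)$. We may also replace $u$ by $\omega u_0$. This costs $o(\tau)$ in the motion of each remaining neuron and $o(\sqrt m\,\tau^2)$ in $R$.

Now use the time variable $U=\tau^{-1}\int_0^tu_0$, and divide preactivations by $\tau$. Each remaining neuron in $\mathcal N$ moves by $O(\Lambda)$, so it can meet only one kink. There it satisfies

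$$dz/dU=v_-+(v_+-v_-)s+e(U),\qquad\int|e|\,dU=o_P(1)\,(1+\|\zeta_j\|),$$

uniformly over these neurons.

*Step 4: stability of the gate.* Fix $z(0)\ne0$ and $v_\pm$. We claim that the gate converges in $L^1(dU)$ to the ideal gate as $\int|e|\to0$. This is clear if the ideal neuron never reaches zero, so by symmetry assume $z(0)>0$ and $v_+<0$.

The hitting time converges to the ideal one. After it, integrating the derivative of $z_+$ shows that the time spent in $\{z>0\}$ is at most $\int|e|/|v_+|$. If $v_->0$, the same argument applies to $\{z<0\}$. If $v_-\le0$, the gate on $\{z<0\}$ already has its ideal value $0$.

On $\{z=0\}$ the derivative vanishes almost everywhere. For $v_-\ge0$ this forces $s=(v_-+e)/(v_--v_+)$. For $v_-<0$ it forces $|e|\ge\min(|v_-|,|v_+|)$, which can hold only on a set of vanishing measure. The claim follows.

*Step 5: summation.* Consider the measure that gives mass $1/(\tau m)$ to each triple

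$$\big(z^l_{0,j}(x^\circ)/\tau,\ (s^l_{0,j}(x))_{x\ne x^\circ},\ \zeta_j\big).$$

The triples are i.i.d. given the lower-layer preactivations. Since $\tau m\to\infty$ and $\tau/\lambda\to0$, Chebyshev's inequality and Lemma 3(b) show that this measure converges vaguely in probability. Its limit is $\psi_l(x^\circ)\,dz$ times the law used for the ideal neuron.

The time-integrated ideal contribution is continuous off $\{z=0\}$. Both it and the actual contribution are dominated by

$$C(1+\|\zeta\|)^2\,\mathbf 1\{|z|\le C(1+\|\zeta\|)\},$$

which is integrable against $dz$ times the Gaussian law. Truncation and Step 4 therefore give convergence of the sum over neurons. By scaling, the integral (9) at time $U$ equals $U\Gamma(x)$. Integrating over $U\in[0,1]$ gives the factor $1/2$. ∎

### A.8 Proof of Theorem 2

We have $\alpha\sqrt m\,\tau^2=c_*^2\sigma^{-\kappa}/\sqrt m$. In Example 2, symmetry gives $\Gamma(x_2)=-\Gamma(x_1)$. By (7) and Lemmas 3 and 5, it remains to prove

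$$\Gamma(x_*)-p_*\Gamma(x_1)>0.\tag{11}$$

Neurons with their kink at $x_*$ contribute nothing. They have $v_-=v_+$, and their contribution $\mathbb E[\beta(x_*)v_+^2]$ vanishes under the symmetry $(\beta,\xi)\mapsto-(\beta,\xi)$.

**Example 1.** Fix a layer $l$ and a kink at $x_1$. Write

$$w=\vartheta^l(x_1,x_1)\beta(x_1),\qquad\xi=\xi(x_1,x_1),\qquad v_-=\xi,\qquad v_+=\xi+w.$$

The ideal motion gives

$$n:=\int\Delta s(x_1)\,dz=\max(v_-,0)+\min(v_+,0).$$

Up to the common positive factor $\psi_l(x_1)/\vartheta^l(x_1,x_1)$, the layer contributes $\mathbb E[wn\,v_{\rm old}(x_1,x_*)]$ to $\Gamma(x_*)$ and $\mathbb Ek$ to $\Gamma(x_1)$, where

$$k=\int\big(v_{\rm new}(x_1,x_1)^2-v_{\rm old}(x_1,x_1)^2\big)dz.$$

We first show that

$$\mathbb Ek\le\mathbb E[wnv_+].\tag{12}$$

Pair $(v_-,v_+)$ with its negative, which has the same law. If both velocities are positive, the paired values of $k$ sum to $-w^2(v_-+v_+)$, and those of $wnv_+$ sum to $-w^2v_+$. If $v_-\ge0\ge v_+$, then

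$$k=-v_-^3-|v_+|^3\le(v_+^2-v_-^2)v_+=wnv_+,$$

and both quantities vanish for the negative pair. This proves (12).

Next write $\mathbb E[v_{\rm old}(x_1,x_*)\mid w,\xi]=\mu_lw+\nu_l\xi$, with $\nu_1=0$. The correlation of $\beta^l(x_1)$ and $\beta^l(x_*)$ is $\prod_{i=l+1}^Dg_i$. By the recursion for $\vartheta$, its product with $\vartheta^l(x_1,x_*)/\vartheta^l(x_1,x_1)$ equals $\bar t_l/g_l$. Given $z^l(x_1)=0$, the gate of $x_*$ is a fair coin. Hence

$$\mu_l=\frac{\bar t_l}{2g_l}\le\bar t_l<p_*.$$

The covariance formula of Lemma 4(b) gives

$$\nu_{l+1}=\frac{\bar t_l\,\mathbb Ew^2+\nu_l\,\mathbb E\xi^2}{\mathbb Ew^2+\mathbb E\xi^2},$$

so $\nu_l\le p_*$ by induction.

The paired values of $n$ sum to $|\xi|-|\xi+w|$. Since $w$ and $\xi$ are independent centered Gaussians,

$$\mathbb E[w^2n]=-\tfrac12\mathbb E\big[w^2(|\xi+w|-|\xi|)\big]<0,$$

$$\mathbb E[w\xi n]=-\tfrac14\mathbb E\big[w\xi(|\xi+w|-|\xi-w|)\big]\le0.$$

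Combining these facts with (12),

$$\mathbb E[wn\,v_{\rm old}(x_1,x_*)]=\mu_l\,\mathbb E[w^2n]+\nu_l\,\mathbb E[w\xi n]>p_*\,\mathbb E[wnv_+]\ge p_*\,\mathbb Ek.$$

Every layer thus makes a positive contribution to (11).

**Example 2 with $L=2$.** Write $s_1,s_2,s_*$ for the three gates. Here $\xi=0$ and $\vartheta(x,x')=1+xx'$, which vanishes at $(x_1,x_2)$.

At a kink at $x_1$ we have $(v_-,v_+)=(0,2a)$. So for $a<0$, the gate $s_1$ closes on an interval of starting points of length $2|a|$. At $x_2$ the same happens for $a>0$. In both cases $s_*$ is a fair coin. With $k_0=\psi_1(x_1)\mathbb E|a|^3$, formula (9) gives

$$\Gamma(x_1)=-2k_0,\qquad\Gamma(x_*)=-\tfrac12\big(\tfrac32-\tfrac12\big)k_0=-\tfrac12k_0.$$

Since $p_*>1/2$, (11) holds.

**Example 2 with $L\ge3$.** As $\rho\to0$, the limiting $\beta^l$ vanishes for $l<D$, while $\xi^D=0$ and $\vartheta^D=1$. Only layer $D$ contributes. The velocity is $a(s_1-s_2)$, and the integrand of (9) is the change of $a^2s(x)(s_1-s_2)$.

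At a kink at $x_1$, the pair $(v_-,v_+)$ is $(0,a)$ if $s_2=0$, and $(-a,0)$ if $s_2=1$. In either case, for $a<0$ the gate $s_1$ changes from $1-s_2$ to $s_2$ on an interval of length $|a|$. For $a>0$ nothing changes. At $x_2$ the indices and the sign of $a$ are exchanged. With $k_0=\tfrac12\psi_D(x_1)\mathbb E|a|^3$, this gives $\Gamma(x_1)=-k_0$.

Given a kink at $x_i$, the other two preactivations are centered Gaussians with limiting correlation $\cos\phi_i$. Both are positive with probability $(\pi-\phi_i)/(2\pi)$. Therefore

$$\Gamma(x_*)=k_0\Big(\frac12-\frac{\phi_1}\pi\Big)-k_0\Big(\frac12-\frac{\phi_2}\pi\Big)=-k_0\,\frac{\phi_1-\phi_2}\pi.$$

Now (11) follows from Lemma 3(a). ∎

### A.9 Proof of Theorem 3

Put $B=\sigma^L\sqrt m$, and let $B_0\in(0,3^{-L})$ be a small constant chosen below. We distinguish four ranges.

*Case $B\ge m^{3/10}$.* Take $y_m=1$. By App. A.4, the last term of (7) is $\tilde O((\alpha+\alpha^{-1})/\sqrt m)=o(\alpha)$. The ratio $I/\alpha$ does not depend on $\sigma$, and by Lemma 3 it has a non-degenerate Gaussian limit. The error is therefore of order $\alpha\ge m^{-1/5}$.

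*Case $m^{1/10}\le B<m^{3/10}$.* Take $y_m=1$ and apply Theorem 2. The orders of its two terms have product $m^{-1/2}$, so the larger is at least $m^{-1/4}$.

*Case $B_0\le B<m^{1/10}$.* Take $y_m=Bm^{-1/10}$. Dividing both $\sigma^L$ and the label by $y_m$ leaves the parameter path unchanged up to a time change, and divides both predictors by $y_m$. This reduces the problem to $B=m^{1/10}$ with label $1$. By Theorem 2 the original error is $(A+o_P(1))\,y_mm^{-1/10}$, which is w.h.p. at least $c\,m^{-1/5}$.

*Case $B<B_0$.* Take $y_m=1$ and set $V^l=B^{1/L}W^l/\sqrt m$. Then

$$f_\theta(x)=V^L\big(\cdots(V^1x)_+\cdots\big)_+,$$

and training is gradient flow in the $V^l$ up to a time change. W.h.p. $\|V^l_0\|\le3B^{1/L}<1$ for all $l$.

Let $G=f_\theta(x_1)$. The gradient of $G$ in $V^l$ is the outer product of a backward vector $d^l$ with the input $o^{l-1}$ of that layer. Here $d^L=1$ and $\|o^0\|=1$, and homogeneity gives $d^l\cdot o^l=G$ for $1\le l<L$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give

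$$\|\nabla G\|^2=\sum_{l=1}^L\|d^l\|^2\|o^{l-1}\|^2\ge L\,|G|^{2(L-1)/L}.$$

Since $\dot G=(1-G)\|\nabla G\|^2$, the output is nondecreasing and stays in $[-1,1]$. The parameter path therefore has length at most

$$\int_{-1}^1L^{-1/2}|G|^{-(L-1)/L}\,dG=2\sqrt L,$$

and in particular it converges. The vector $V^1x_*$ never changes, because $x_*\perp x_1$. Hence

$$|f^{\rm NN}(x_*)|\le3B_0^{1/L}\big(1+2\sqrt L\big)^{L-1}\le p_*/2$$

for sufficiently small $B_0$. On the other hand $f^{\rm int}(x_*)\to p_*>0$, so the error is bounded below by a constant. ∎
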